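# The Size of Linear Programs that Enforce the 3-Client Inequalities for the Simple Plant Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the *Simple Plant Location Problem* with $m$ facilities and $n$ clients. Galli and Letchford showed that the 3-client inequalities, an exponentially large family of facets, can be separated in $O(mn^3)$ time. We prove that the relaxation defined by these inequalities has extension complexity $\Theta(mn^3)$ whenever $m\ge C\log^2 n$, for a suitable constant $C$. In that range, their algorithm is therefore optimal, up to a constant factor, among straight-line programs that combine affine functions by maxima and non-negative sums. For every fixed $k\ge3$, the analogous relaxation on $k$ clients has extension complexity $\Theta(mn^k)$, with $C$ depending on $k$. We also consider all linear relaxations that are at least as strong as the 3-client one. If $m\ge n^\varepsilon$ for a fixed $\varepsilon>0$, the smallest of them has size $\Theta(mn^2\min\{m,n\})$. No complexity assumptions are used.

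**Keywords:** facility location; extended formulations; separation; lower bounds

## 1 Introduction

An instance of the *Simple Plant Location Problem* (SPLP) consists of a set $I$ of $m$ facilities, a set $J$ of $n$ clients, opening costs $f_i$ and assignment costs $c_{ij}$. One seeks the cheapest way to open some facilities and serve every client from one of them. Balinski's formulation [3] reads

$$
\begin{aligned}
\min\quad & \textstyle\sum_{i\in I} f_iy_i+\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij} && &&(1)\\
\text{s.t.}\quad & \textstyle\sum_{i\in I}x_{ij}=1 && (j\in J) &&(2)\\
& 0\le x_{ij}\le y_i\le 1 && (i\in I,\ j\in J) &&(3)\\
& x,\ y \text{ integral}. && &&(4)
\end{aligned}
$$

Galli and Letchford [11] gave an $O(mn^3)$ separation algorithm for the *3-client* inequalities of Cho *et al.* [7, 8]. In their experiments, these cuts closed much of the integrality gap on several classes of instances. The computation was slow, however, apparently because the linear program (LP) had to be re-optimised so often. This raises two questions. Can the separation algorithm be improved? And can the cutting-plane loop be replaced by a single small LP with auxiliary variables?

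We measure the *size* of an LP by its number of inequalities, and we require its constraints to depend only on $m$ and $n$. The *$k$-client closure* is the polytope defined by all valid inequalities that involve at most $k$ clients. Our results are as follows.

1. For fixed $k\ge3$ and $m\ge C_k\log^2n$, the smallest LP that projects onto the $k$-client closure has size $\Theta(mn^k)$ (Theorem 1). For $k=3$, the statement is false when $m\le\log_3n$.
2. When $m\ge C_3\log^2 n$, the algorithm of [11] is optimal, up to a constant factor, among straight-line programs that combine affine functions by maxima and non-negative sums (Corollary 1). We prove no running-time bound for unrestricted algorithms.
3. For fixed $\varepsilon>0$ and $m\ge n^\varepsilon$, the smallest LP relaxation that is *at least as strong* as the 3-client closure has size $\Theta(mn^2\min\{m,n\})$. For fixed odd $k\ge 3$ and $m\ge n^{(k-1)/2}$, the corresponding size for the $k$-client closure is $\Theta(mn^k)$ (Theorem 3).

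For example, when $m=n$, as in three of the four benchmark sets of [11], enforcing the 3-client inequalities raises the size of the LP from order $n^2$ to order $n^4$, however it is done. When $C_3\log^2n\le m=o(n)$, on the other hand, a stronger relaxation is smaller than any formulation of the closure itself. To our knowledge, the only lower bound previously available for these sizes was the dimension bound $\Omega(mn)$.

Section 2 recalls earlier work. Section 3 treats the closures and their separation. Section 4 treats stronger relaxations and ends with some open questions.

We write $L(m,n)$ for the polytope defined by (2)–(3), $P(m,n)$ for its integer hull, and $Q_k(m,n)$ for the $k$-client closure. We assume that $m\ge3$ and $n\ge k\ge 3$. A point lies in $Q_k(m,n)$ if and only if its restriction to each set of $k$ clients lies in $P(m,k)$. For a tuple $T=(j_1,\dots,j_k)$ of clients, $x(i,T)$ denotes the vector $(x_{ij_1},\dots,x_{ij_k})$, and $y(S)$ denotes $\sum_{i\in S}y_i$. We write $[k]$ for $\{1,\dots,k\}$, $\chi^B$ for the characteristic vector of $B$, and $\mathbf 1\{\cdot\}$ for an indicator. Implied constants may depend on $k$ and on any other parameter that is called fixed.

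## 2 Literature Review

Subsection 2.1 concerns the 3-client inequalities, and Subsection 2.2 concerns extended formulations.

### 2.1 The 3-client inequalities

Take three clients $j_1,j_2,j_3$ and disjoint sets $S_{12},S_{13},S_{23},S_{123}\subseteq I$. The associated 3-client inequality is

$$
2\sum_{1\le t<t'\le3}\ \sum_{i\in S_{tt'}}\big(x_{ij_t}+x_{ij_{t'}}-y_i\big)+\sum_{i\in S_{123}}\big(x_{ij_1}+x_{ij_2}+x_{ij_3}-y_i\big)\le2. \tag{5}
$$

It is valid for every choice of the four sets (see [8] and [11, Lemma 1]). Cho *et al.* [7, 8] proved that (2), (3) and (5) describe $P(m,3)$. Hence they describe $Q_3(m,n)$ for every $n$.

For a fixed triple of clients, each facility contributes to the left-hand side of (5) either zero or one of four linear expressions. The algorithm of [11] takes the largest of these five values, sums over the facilities, and repeats this for each triple. A refinement runs in $O(|J^*|^2|E|)$ time. Here $E$ is the set of pairs $(i,j)$ with $x_{ij}>0$ and $y_i<1$, and $J^*$ is the set of clients that occur in $E$.

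### 2.2 Extended formulations

An *extended formulation* of a polyhedron $R$ is a linear system, possibly with extra variables, whose solution set projects onto $R$. The least size of such a system is the *extension complexity* $\operatorname{xc}(R)$. It is subadditive under intersection. Given finitely many inequalities valid for $R$ and finitely many points of $R$, the corresponding *slack matrix* lists the slack of each inequality at each point. We use two standard facts.

**Fact 1** (Yannakakis [19]; see also [4]) *Every slack matrix of $R$ is a sum of at most $\operatorname{xc}(R)+1$ non-negative matrices of rank one. In particular, its positive entries can be covered by $\operatorname{xc}(R)+1$ rectangles (submatrices) that contain no zero.*

**Fact 2** (Balas [2]) *The convex hull of non-empty polytopes $R_1,\dots,R_p$ has extension complexity at most $p+\sum_q\operatorname{xc}(R_q)$.*

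Martin [16] showed how certain separation algorithms give rise to extended formulations. Hertrich and Loho [12] used extension complexity to bound the size of input-convex networks. We use the same link in Subsection 3.4.

Section 3 uses a weighted rectangle covering argument; see [9] for the method and [17] for a recent application to spanning trees. Our matrix borrows the idea of a quadratic slack from Fiorini *et al.* [10], and its analysis is in the spirit of the disjointness bound of Babai *et al.* [1]. Matrices of small rank that need almost one rectangle per row were constructed by Kwan *et al.* [14].

Section 4 follows Chan *et al.* [5], who plant a small instance at random and approximate each factor of the slack matrix by a function of few variables. Their method was developed in [13, 15]. The bounds in those papers leave a gap in the exponent, whereas we can afford to lose only a constant factor. The use of signed weights to show that rectangles cover some entries too often goes back to Rothvoss [18].

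## 3 The $k$-Client Closure

Subsection 3.1 gives upper bounds. In Subsection 3.2 we construct a matrix that needs many rectangles, and in Subsection 3.3 we realise it as a slack matrix of $Q_k(m,n)$. Subsection 3.4 draws the consequence for separation.

### 3.1 Upper bounds

**Proposition 1** *We have $\operatorname{xc}(Q_k(m,n))=O(mn^k)$. Moreover, $\operatorname{xc}(Q_3(m,n))=O(3^mn+5^m)$.*

**Proof.** An integer solution with $k$ clients partitions them according to the facility that they use. The solutions with a given partition $\pi$ correspond to the integer points of the system

$$
\sum_{i\in I}z_{iB}=1\quad(B\in\pi),\qquad \sum_{B\in\pi}z_{iB}\le y_i\le1\quad(i\in I),\qquad z\ge0,
$$

where $x_{ij}=z_{iB}$ for $j\in B$. This system is totally unimodular and has size $O(m)$. Fact 2 gives $\operatorname{xc}(P(m,k))=O(m)$, and intersecting over all sets of $k$ clients gives the first bound.

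For the second bound, introduce a variable $v_a$ for each $a\in\{0,1,2\}^I$, with constraints $v_a\ge\sum_ia_ix_{ij}$ for all $j\in J$. For each of the $5^m$ choices of the four sets, impose (5) with the terms of each client replaced by the appropriate $v_a$. Add (2) and (3). This system enforces exactly (2), (3) and the inequalities (5) for all triples, including triples with repeated clients. The latter are valid for $P(m,n)$, since a client can be duplicated in an integer solution, and so they are valid for $Q_3(m,n)$. □

In particular, $\operatorname{xc}(Q_3(m,n))=O(n^2)$ when $m\le\log_3n$.

### 3.2 A matrix that needs many rectangles

The first ingredient is a set system on a small ground set.

**Lemma 1** *Let $p=\lceil2\log_2n\rceil$ and $d=64kp^2$. Let the random set $U\subseteq[d]$ omit each element independently with probability $2^{-1/p}$. There are $p$-element sets $A_j\subseteq[d]$, for $j\in J$, such that*

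$$
|S|^k\,\Pr\big[\,U\cap A_j=\emptyset\text{ for all }j\in S\,\big]=O(1)
$$

*uniformly over all $S\subseteq J$.*

**Proof.** Split $[d]$ into $p$ blocks of size $64kp$. Form each $A_j$ by choosing one element from each block, uniformly and independently.

Fix a set $S$ of size $s$, with $1\le s\le kp$, and reveal its $sp$ choices one at a time. Each repeats an earlier choice with conditional probability at most $1/64$. The probability of at least $sp/2$ repeats is therefore at most $2^{sp}64^{-sp/2}\le n^{-4s}$. Since $\sum_{s\ge1}n^{s}n^{-4s}<1$, we can fix the $A_j$ so that any $s\le kp$ of them cover at least $sp/2$ elements.

For a set $S$ of any size $s$, the probability in the statement is now at most $2^{-\min\{s,kp\}/2}$. To finish, note that $s^k2^{-s/2}$ is bounded and that $n^k2^{-kp/2}\le1$. □

Partition $J$ into *classes* $J_1,\dots,J_k$, each of size at least $\lfloor n/k\rfloor$. A *transversal* is a tuple $T=(j_1,\dots,j_k)\in J_1\times\dots\times J_k$. Given a tuple $U=(U_1,\dots,U_k)$ of subsets of $[d]$, put

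$$
v_j=|A_j\cap U_t|,\qquad u_j=\min\{v_j,1\}\qquad(j\in J_t).
$$

For a transversal $T$, put

$$
s=s(T,U)=\sum_tu_{j_t},\qquad g=g(T,U)=\sum_{t<t'}u_{j_t}v_{j_{t'}}.
$$

Note that $g=0$ when $s\le1$, and that always $g\ge\binom s2\ge\max\{0,s-1\}$.

Let $I_0$ be a finite set. We define a matrix $G$ with rows $(T,i)$ and columns $(U,i')$, where $i,i'\in I_0$, by

$$
G\big((T,i),(U,i')\big)=g+(1-s)\,\mathbf 1\{i=i'\}. \tag{6}
$$

**Lemma 2** *Covering the positive entries of $G$ requires $\Omega(|I_0|\,n^k)$ rectangles that contain no zero.*

**Proof.** Every entry with $s=1$ is zero. An entry with $s=0$ equals $\mathbf 1\{i=i'\}$.

Let $U_1,\dots,U_k$ be independent and distributed as in Lemma 1. Give weight $\Pr[U]$ to each entry with $s=0$ and $i=i'$, and weight zero to all other entries. Since $\Pr[u_j=0]=1/2$, the total weight is at least $2^{-k}|I_0|\lfloor n/k\rfloor^k$. It suffices to show that a rectangle without zeros has weight $O(1)$.

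Let $\mathcal T$ be the set of transversals that occur in the rows of such a rectangle. Suppose that $(U,i')$ is one of its columns. Then no $T\in\mathcal T$ has $s(T,U)=1$; call this event $\mathcal E$. Also, every row $(T,i)$ of the rectangle with $s(T,U)=0$ has $i=i'$. So the rectangle has at most

$$
N(U)=\big|\{T\in\mathcal T:s(T,U)=0\}\big|
$$

weighted entries with this value of $U$. Its weight is thus at most $\mathbb E[N(U)\mathbf 1\{\mathcal E\}]$.

For $t\in[k]$, let

$$
J'_t=\{\,j_t:\ (j_1,\dots,j_k)\in\mathcal T\text{ and }u_{j_{t'}}=0\text{ for all }t'\ne t\,\}.
$$

Then $N(U)\le\prod_t|J'_t|\le\sum_t|J'_t|^k$. On the event $\mathcal E$, we have $u_j=0$ for every $j\in J'_t$. The weight is therefore at most

$$
\sum_{t=1}^k\mathbb E\Big[\,|J'_t|^k\ \mathbf 1\{U_t\cap A_j=\emptyset\text{ for all }j\in J'_t\}\Big].
$$

The set $J'_t$ does not depend on $U_t$. Conditioning on the other components of $U$ and applying Lemma 1, we see that each term is $O(1)$. □

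### 3.3 Realising the matrix in the closure

We start with a general source of valid inequalities. Let $\mathcal W$ be a family of non-empty subsets of $[k]$, any two of which intersect. We call its members *winning* and all other subsets *losing*. A *minorant* is a linear function $\ell:\mathbb R^k\times\mathbb R\to\mathbb R$ with $\ell(\chi^B,1)\le\mathbf 1\{B\in\mathcal W\}$ for all $B\subseteq[k]$. Examples are the zero function and, for $W\in\mathcal W$,

$$
\ell_W(\xi,y)=\sum_{t\in W}\xi_t-(|W|-1)\,y.
$$

**Lemma 3** *Let $T$ be a tuple of $k$ distinct clients, and choose a minorant $\ell_i$ for each facility $i$. Then the following inequality is valid for $P(m,n)$, and hence for $Q_k(m,n)$:*

$$
\sum_{i\in I}\ell_i\big(x(i,T),y_i\big)\le1. \tag{7}
$$

**Proof.** In an integer solution, a closed facility contributes zero. An open facility contributes at most 1 if it serves a winning subset of $T$, and at most 0 otherwise. Different facilities serve disjoint subsets, so at most one of these is winning. □

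For the rest of this section, let $\omega_1=k-2$ and $\omega_2=\dots=\omega_k=1$, and let $B$ be winning if $\sum_{t\in B}\omega_t\ge k-1$. The total weight is $2k-3$. Hence any two winning sets intersect, and the complement of a losing set is winning.

The minimal winning sets are $\{1,2\},\dots,\{1,k\}$ and $\{2,\dots,k\}$. We call these $k$ sets *lines*. Any two elements of $[k]$ lie on a common line, and every element is the only common element of some two lines. A further minorant is

$$
\ell_*(\xi,y)=\frac{1}{k-1}\Big(\sum_t\omega_t\xi_t-(k-2)\,y\Big).
$$

When $k=3$, the three lines and $\ell_*$ correspond to the four sets in (5).

**Lemma 4** *There is a vector $\xi^0$ with $\ell_*(\xi^0,1)=0$ and the following property. Every $\xi$ close enough to $\xi^0$ is a convex combination of vectors $\chi^B$ in which the winning sets have total coefficient $\max\{0,\ell_*(\xi,1)\}$.*

**Proof.** The characteristic vectors of the lines are linearly independent, and each line has weight $k-1$. The complements of the lines are therefore losing sets whose vectors span a $(k-1)$-dimensional simplex $\Delta$ in the hyperplane $\ell_*(\cdot,1)=0$. Let $\xi^0$ be its barycentre.

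We have $\ell_*(\chi^{[k]},1)=1$ and $\ell_*(\chi^\emptyset,1)<0$. So the two pyramids with base $\Delta$ and apexes $\chi^{[k]}$ and $\chi^\emptyset$ cover a neighbourhood of $\xi^0$. In the first pyramid, the only winning vertex is the apex, and its coefficient is $\ell_*(\xi,1)$. The second has no winning vertex. □

**Lemma 5** *Let $m_0=1+2k+\binom k2d$, and suppose that $|I_0|=m-m_0\ge1$. Then a positive multiple of $G$ is a slack matrix of $Q_k(m,n)$.*

**Proof.** We use the following facilities:

- one *dummy* facility;
- one *main* facility for each line;
- for each $t\in[k]$, a facility $\langle t\rangle$, associated with a fixed line through $t$;
- for all $t<t'$ and $q\in[d]$, a facility $\langle t,t',q\rangle$, associated with the line through $t$ and $t'$;
- the *test* facilities, which form the set $I_0$.

Facilities of the last three kinds are called *small*. Let $K$ be a large constant, and define $\rho$ and $\theta$ by

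$$
\rho\Big(k+\tbinom k2d+K\Big)=\frac1{2k},\qquad k\theta=1-\rho\Big(\tbinom k2p+1\Big).
$$

Then $1/(2k)\le\theta\le1/k$.

*The points.* We say that facility $i$ *serves a set at level $\alpha$* if $y_i=\alpha$, $x_{ij}=\alpha$ for the clients in the set, and $x_{ij}=0$ for all other clients. For a line $W$, let $J_W=\bigcup_{t\in W}J_t$. The point for column $(U,i')$ is defined as follows, where $W$ denotes the line of the facility concerned.

- A main facility serves $J_W$ at level $\theta$.
- Facility $\langle t\rangle$ serves, at level $\rho$, the set $J_W\setminus\{j\in J_t:u_j=0\}$.
- Facility $\langle t,t',q\rangle$ serves, at level $\rho$, the set
$$J_W\setminus\big(\{j\in J_{t'}:q\notin A_j\}\cup\{j\in J_t:u_j=1\text{ and }q\in U_{t'}\}\big).$$
- The test facility $i'$ has $y_{i'}=K\rho$ and
$$x_{i'j}=\rho\Big(K\xi^0_t+\frac{k-1}{\omega_t}\Big(\frac1k-u_j\Big)\Big)\qquad(j\in J_t).$$
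The variables of all other test facilities are zero.
- The dummy facility has $y=1$, and its $x$ variables are determined by (2).

We choose $K$ so large that Lemma 4 applies to $x(i',T)/y_{i'}$ for every transversal $T$ and every $U$. In particular, $0\le x_{i'j}\le y_{i'}$. Observe that

$$
\ell_*\big(x(i',T),y_{i'}\big)=\rho\,(1-s), \tag{8}
$$

and that the $y$ values of the small facilities sum to $1/(2k)\le\theta$.

*The points lie in the closure.* Fix any set $T$ of $k$ clients. A *partial solution* opens some non-dummy facilities and assigns some clients of $T$ to them. It suffices to write the non-dummy coordinates, restricted to $T$, as a non-negative combination of partial solutions of total weight at most 1. Indeed, we can give the missing weight to the empty partial solution, open the dummy in every term, and assign all unassigned clients to it.

A *star* is a partial solution with one open facility. Since $0\le x_{ij}\le y_i$, the coordinates of a non-dummy facility $i$ are a combination of stars of total weight $y_i$. A main facility needs only one star. Altogether the stars have weight $k\theta+1/(2k)$. We can lower this by *merging*. If two stars have different facilities and disjoint client sets, then weight $\alpha$ of each can be replaced by weight $\alpha$ of their union.

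Suppose first that $T$ misses some class $J_t$. Take two lines that meet only in $t$, and merge the stars of their main facilities. The total weight becomes $(k-1)\theta+1/(2k)\le k\theta\le1$.

Otherwise $T$ is a transversal, and we identify its subsets with subsets of $[k]$. Decompose the test facility $i'$ as in Lemma 4. Every losing set is disjoint from some line, so every losing star of a small facility can be merged with a main star. The main stars have enough weight for this, because the small facilities have total weight at most $\theta$. What remains is $k\theta$ plus the weight of the winning stars of the small facilities.

A subset of a line is winning only if it is the whole line. So $\langle t\rangle$ has winning weight $\rho\,u_{j_t}$. For fixed $t<t'$, the facilities $\langle t,t',q\rangle$ together have winning weight $\rho(p-u_{j_t}v_{j_{t'}})$. By (8), the test facility has winning weight $\rho\max\{0,1-s\}$. The total weight is therefore

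$$
k\theta+\rho\Big(s+\tbinom k2p-g+\max\{0,1-s\}\Big)=1-\rho\big(g-\max\{0,s-1\}\big)\le1.
$$

*The inequalities.* For row $(T,i)$, take (7) with the following minorants, where $W$ is again the line of the facility concerned.

- The main facilities and the facilities $\langle t\rangle$ receive $\ell_W$.
- Facility $\langle t,t',q\rangle$ receives $\ell_W$ if $q\in A_{j_{t'}}$.
- Every test facility other than $i$ receives $\ell_*$.
- All remaining facilities receive zero.

At the point for column $(U,i')$, the left-hand side of this inequality is

$$
k\theta+\rho\Big(s+\tbinom k2p-g+(1-s)\mathbf 1\{i\ne i'\}\Big)=1-\rho\big(g+(1-s)\mathbf 1\{i=i'\}\big).
$$

By (6), the slack matrix is $\rho G$. □

These lemmas determine the size of the closure.

**Theorem 1** *For each fixed $k\ge3$, there is a constant $C_k$ such that $\operatorname{xc}(Q_k(m,n))=\Theta(mn^k)$ whenever $m\ge C_k\log^2n$.*

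**Proof.** The upper bound is in Proposition 1. Since $m_0=O(\log^2n)$, we can choose $C_k$ so that $m-m_0\ge m/2$. The lower bound then follows from Fact 1 and Lemmas 2 and 5. □

### 3.4 A consequence for separation

A *max-sum program* is a sequence $\phi_1,\dots,\phi_r$ of functions of $(x,y)$. Each is an arbitrary affine function, a non-negative linear combination of earlier functions, or the maximum of two earlier functions. The program *tests* $Q_k(m,n)$ at a point if $\phi_r\le0$ holds there exactly when the point lies in $Q_k(m,n)$. The algorithm of [11] computes the largest violation of (5) by a max-sum program with $O(mn^3)$ steps.

**Corollary 1** *Fix $k\ge3$, let $n$ be sufficiently large, and let $m\ge C_k\log^2n$. Suppose that a max-sum program tests $Q_k(m,n)$ at every point of $L(m,n)$ with all $x_{ij}>0$ and all $y_i<1$. Then it takes $\Omega(mn^k)$ maxima.*

**Proof.** Let $R$ be the set of points of $L(m,n)$ with $\phi_r\le0$. Both $R$ and $Q_k(m,n)$ are closed and convex. They agree on the points with $x>0$ and $y<1$. One such point is the barycentre of the integer solutions, which therefore lies in both. For any point of $L(m,n)$, the segment from the barycentre to that point has $x>0$ and $y<1$, except perhaps at its far end. It follows that $R=Q_k(m,n)$.

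Now introduce a variable for each step of the program. Write the affine and linear steps as equations, and replace each maximum by two lower bounds. Add (2) and (3), and require the last variable to be non-positive. By induction, each variable is at least the value of its function, and equality can be achieved throughout. So this is an extended formulation of $R$. Its size is twice the number of maxima plus $O(mn)$, and Theorem 1 applies. □

At the points in Corollary 1, we have $|J^*|=n$ and $|E|=mn$. So the bound $O(|J^*|^2|E|)$ of [11] is also tight for these points, even if the max-sum program may be chosen after seeing $E$.

## 4 Stronger Relaxations

Theorem 1 leaves open whether a smaller LP could do at least as well as the closure. Let $s_k(m,n)$ be the least extension complexity of a polyhedron $R$ with

$$
P(m,n)\subseteq R\subseteq Q_k(m,n).
$$

Subsection 4.1 shows that a saving is possible when $m$ is much smaller than $n$. Subsections 4.2 and 4.3 give a matching lower bound.

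### 4.1 A disjunctive relaxation

**Proposition 2** *We have $s_3(m,n)=O(m^2n^2)$.*

**Proof.** Let

$$
R=\bigcap_{j\in J}\operatorname{conv}\bigcup_{i\in I}\big\{(x,y)\in L(m,n):x_{ij}=1\big\}.
$$

Then $P(m,n)\subseteq R\subseteq L(m,n)$, and $\operatorname{xc}(R)=O(m^2n^2)$ by Fact 2. It remains to verify (5) at a point of $L(m,n)$ with $x_{ij_1}=1$, and hence $y_i=1$, for some $i$.

Put $S=S_{12}\cup S_{13}\cup S_{23}$. We must show that the $x$ terms in (5) sum to at most $2+2y(S)+y(S_{123})$. Each client contributes at most 2 by (2), and $j_3$ contributes at most $2y(S_{13}\cup S_{23})+y(S_{123})$ by (3).

- If $i\in S_{12}$, then $j_1$ and $j_2$ together contribute at most $4\le2+2y(S_{12})$, which suffices. This uses only $y_i=1$, so the cases $i\in S_{13}$ and $i\in S_{23}$ are symmetric.
- If $i\in S_{123}$, bound one copy of each $x$ variable by (2), and each second copy by (3). The total is at most $3+2y(S)$, and $y(S_{123})\ge1$.
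- Otherwise $j_1$ contributes nothing, and the bounds for $j_2$ and $j_3$ suffice. □

The first two cases above are the argument of [11, Lemma 2].

### 4.2 Two lemmas

A lower bound on $s_k(m,n)$ cannot use the fractional points of Section 3, since $R$ need not contain them. We work with integer solutions instead.

From now on, $k=2h-1$ is odd, and a subset of $[k]$ is winning if it has at least $h$ elements. A *majority inequality* is an inequality (7) in which each minorant is either zero or some $\ell_W$ with $|W|=h$. For $k=3$, these are the inequalities (5) with $S_{123}=\emptyset$, divided by two.

Fix a power of two $w\ge2$, and let $Z$ be the set of all subsets of $[k]$. We encode a majority inequality by giving each facility a *type* in $Z$. A type $W$ of size $h$ stands for $\ell_W$, and any other type stands for zero.

Suppose that an integer solution opens $w$ facilities, of types $z_1,\dots,z_w$, and assigns client $j_t$ to the $\lambda_t$-th of them. The slack of the inequality is then

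$$
F(z,\lambda)=1-\sum_{q:\,|z_q|=h}\Big(\big|\{t\in z_q:\lambda_t=q\}\big|-h+1\Big).
$$

This is a function on the fixed finite set $X=Z^w\times[w]^k$, with $0\le F\le kw$.

Call a pair $(\alpha,\beta)$ of non-negative integers *dear* if it is componentwise at least one of

$$
(k,1),\qquad(h,2),\qquad(0,w), \tag{9}
$$

and *cheap* otherwise. A function on $X$ is *cheap* if it depends only on $\alpha$ of the $\lambda_t$ and $\beta$ of the $z_q$, for some cheap pair $(\alpha,\beta)$. All expectations below are over uniform distributions.

**Lemma 6** *There is a function $D:X\to[-1,1]$ such that $\mathbb E[DF]<0$, while $\mathbb E[D\psi]\ge0$ for every cheap function $\psi\ge0$.*

**Proof.** For a winning set $B$, let $\pi_B\in X$ be the point with all $z_q=\emptyset$, with $\lambda_t=1$ for $t\in B$, and with $\lambda_t=2$ for $t\notin B$. Then $F(\pi_B)=1$. Put $D(\pi_B)=2^{-k}(-1)^{|B|-h+1}$. Put $D=1$ at the zeros of $F$, and $D=0$ elsewhere. Then

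$$
\sum_XDF=-2^{-k}\sum_{b=h}^k(-1)^{b-h}\binom kb=-2^{-k}\binom{k-1}{h-1}<0.
$$

For the second property, let $Y\subseteq X$ be obtained by fixing $\alpha$ of the $\lambda_t$ and $\beta$ of the $z_q$, where $(\alpha,\beta)$ is cheap. It suffices to show that $\sum_YD\ge0$. This is clear if $Y$ contains a zero of $F$, or contains no point $\pi_B$. So suppose that $Y$ contains some $\pi_B$ and no zero.

We use the following zeros of $F$: for some $q$ and some $h$-set $W$, we have $z_q=W$ and $\lambda_t=q$ for all $t\in W$, and all other types are empty.

- Since $\beta<w$, some $z_q$ is free. If $\alpha<h$, then at least $h$ of the $\lambda_t$ are free too, and $Y$ contains a zero. Hence $\alpha\ge h$, and so $\beta\le1$.
- If $z_1$ were free, we could obtain a zero from $\pi_B$ by changing $z_1$ to an $h$-subset of $B$. Hence $z_1$ is the only fixed type, and so $\alpha<k$.
- If fewer than $h$ of the $\lambda_t$ were fixed to 1, then at least $h$ would be free or fixed to 2. As $z_2$ is free, $Y$ would again contain a zero.

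Thus at least $h$ of the $\lambda_t$ are fixed to 1, and some $\lambda_t$ is free. Switching that coordinate between 1 and 2 pairs off the points $\pi_{B'}$ in $Y$, with opposite signs. So $\sum_YD=0$. □

The next lemma is a form of Chang's lemma [6], used here in the manner of [5]. We include its short proof.

**Lemma 7** *Fix a finite set $\Sigma$ whose size is a power of two, an integer $s\ge1$ and a number $\eta>0$. Let $a:\Sigma^V\to[0,1]$ have mean $\bar a>0$, where $V$ is finite. There is a set $H\subseteq V$ of size $O(\ln(1/\bar a))$ such that, for every $S\subseteq V$ with $|S|\le s$ and every value of $\sigma_S$,*

$$
\big|\,\mathbb E[a(\sigma)\mid\sigma_S]-\mathbb E[a(\sigma)\mid\sigma_{S\cap H}]\,\big|\le\eta\bar a.
$$

**Proof.** Identify $\Sigma$ with a vector space over $\mathbb F_2$, and expand $a=\sum_\chi\hat a(\chi)\chi$ in characters. Put $\gamma=\eta|\Sigma|^{-s}$. Call a non-trivial character *large* if it depends on at most $s$ coordinates of $V$ and $|\hat a(\chi)|\ge\gamma\bar a$.

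Take a maximal $\mathbb F_2$-independent set $\chi_1,\dots,\chi_r$ of large characters, and let $H$ consist of the coordinates on which they depend. Every large character is a product of some of these, so it depends only on $H$. The difference in the statement is the sum of $\hat a(\chi)\chi$ over the characters supported in $S$ but not in $H$. There are at most $|\Sigma|^s$ of them and none is large, which proves the inequality.

The characters $\chi_1,\dots,\chi_r$ are independent uniform signs. Let $\Phi=\sum_q\operatorname{sign}(\hat a(\chi_q))\,\chi_q$. Jensen's inequality for the density $a/\bar a$ gives

$$
e^{\gamma^2r}\le\mathbb E\big[(a/\bar a)\,e^{\gamma\Phi}\big]\le(\cosh\gamma)^r/\bar a\le e^{\gamma^2r/2}/\bar a.
$$

Hence $|H|\le sr\le2s\gamma^{-2}\ln(1/\bar a)$. □

### 4.3 The lower bound

In the slack matrix below, the row hides the location of the clients, and the column hides the location of the open facilities. The main step is to show that a rank-one term must pay for both.

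**Theorem 2** *Fix an odd integer $k=2h-1\ge3$ and a power of two $w\ge2$. There are constants $c,\delta>0$ with the following property. Let $m\ge w$, and let $R\supseteq P(m,n)$ be a polyhedron whose points violate no majority inequality by more than $\delta$. Then*

$$
\operatorname{xc}(R)+1\ \ge\ c\,\min\{mn^k,\ m^2n^h,\ m^w\}.
$$

**Proof.** Write $M$ for the minimum in the statement. Take $D$ from Lemma 6, and choose $\delta\in(0,1]$ so small that $\mathbb E[D\,(F+\delta)]<0$.

*The slack matrix.* Keep the classes $J_1,\dots,J_k$, and partition $I$ into groups $I_1,\dots,I_w$, each of size at least $\lfloor m/w\rfloor$.

A row is a pair $(T,\sigma)$, where $T$ is a transversal and $\sigma\in Z^I$. It represents the majority inequality on $T$ with types $\sigma$ and right-hand side $1+\delta$. A column is a pair $(O,\tau)$, where $O=(i_1,\dots,i_w)\in I_1\times\dots\times I_w$ and $\tau\in[w]^J$. It represents the integer solution that opens exactly the facilities in $O$ and assigns each client $j$ to $i_{\tau(j)}$.

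The slack is $F(\sigma_O,\tau_T)+\delta$. Let $A$ be this slack matrix divided by $kw+1$, so that its entries lie in $[0,1]$. For any matrix $A'$ with these rows and columns, define

$$
\Lambda(A')=-\,\mathbb E\Big[D(\sigma_O,\tau_T)\,A'\big((T,\sigma),(O,\tau)\big)\Big],
$$

where $T,\sigma,O,\tau$ are independent. The pair $(\sigma_O,\tau_T)$ is uniform on $X$. So $\kappa=\Lambda(A)$ is a positive constant that does not depend on $m$ or $n$. Put $\eta=\kappa/4$.

*Matrices of rank one.* Consider a matrix $a(T,\sigma)\,b(O,\tau)$, where $a$ and $b$ take values in $[0,1]$. Let $\mu=\mathbb E[a]\,\mathbb E[b]$ be its mean entry. We claim that

$$
\Lambda(ab)\le2\eta\mu+C\sqrt{\mu/M}, \tag{10}
$$

where $C$ depends only on $k$ and $w$.

Let $\bar a_T$ and $\bar b_O$ be the means of $a(T,\cdot)$ and $b(O,\cdot)$. Apply Lemma 7 to these functions, with $s=w$ and $s=k$ respectively. This gives sets $H_T\subseteq I$ and $H_O\subseteq J$; when a mean is zero, we take the empty set.

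Conditionally on $T$ and $O$, the contribution to $\Lambda(ab)$ is $-\mathbb E[D(z,\lambda)\tilde a(z)\tilde b(\lambda)]$, where

$$
\tilde a(z)=\mathbb E[a(T,\sigma)\mid\sigma_O=z],\qquad\tilde b(\lambda)=\mathbb E[b(O,\tau)\mid\tau_T=\lambda].
$$

Since $|D|\le1$, this contribution is at most $\bar a_T\bar b_O$.

Suppose that the pair $(|T\cap H_O|,|O\cap H_T|)$ is cheap. Define $a'$ and $b'$ like $\tilde a$ and $\tilde b$, but condition only on the coordinates in $O\cap H_T$ and $T\cap H_O$ respectively. Then $a'b'$ is non-negative and cheap, so $\mathbb E[Da'b']\ge0$. By Lemma 7, the function

$$
\tilde a\tilde b-a'b'=(\tilde a-a')\,\tilde b+a'\,(\tilde b-b')
$$

has mean absolute value at most $2\eta\bar a_T\bar b_O$. The contribution is then at most $2\eta\bar a_T\bar b_O$. Averaging over $T$ and $O$ gives

$$
\Lambda(ab)\le2\eta\mu+\sum_{(\alpha,\beta)}\mathbb E\Big[\bar b_O\,\mathbf 1\{|T\cap H_O|\ge\alpha\}\cdot\bar a_T\,\mathbf 1\{|O\cap H_T|\ge\beta\}\Big], \tag{11}
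$$

where the sum runs over the three pairs in (9).

For a fixed $O$, the probability that $|T\cap H_O|\ge\alpha$ is at most $(|H_O|/\lfloor n/k\rfloor)^\alpha$, read as 1 when $\alpha=0$. The size of $H_O$ is at most a constant times $\ln(1/\bar b_O)$, and the function $u\ln^\alpha(1/u)$ is bounded on $(0,1]$. Hence, for a constant $C'$,

$$
\mathbb E\big[\bar b_O^{\,2}\,\mathbf 1\{|T\cap H_O|\ge\alpha\}\big]\le C'n^{-\alpha}\,\mathbb E[b].
$$

In the same way,

$$
\mathbb E\big[\bar a_T^{\,2}\,\mathbf 1\{|O\cap H_T|\ge\beta\}\big]\le C'm^{-\beta}\,\mathbb E[a].
$$

By the Cauchy–Schwarz inequality, each term of the sum in (11) is at most $C'\sqrt{\mu/(n^\alpha m^\beta)}$. Each pair in (9) has $n^\alpha m^\beta\ge M$, and (10) follows.

*Conclusion.* By Fact 1, $A$ is a sum of $r\le\operatorname{xc}(R)+1$ non-negative matrices of rank one. Each has entries at most 1, so after rescaling both of its factors take values in $[0,1]$. Their mean entries $\mu_1,\dots,\mu_r$ sum to at most 1. Adding up (10), we obtain

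$$
\kappa\le2\eta+C\sum_{q=1}^r\sqrt{\mu_q/M}\le\frac\kappa2+C\sqrt{r/M}.
$$

Thus $r\ge(\kappa/2C)^2M$. □

Together with the upper bounds, this gives our second main result.

**Theorem 3** *(a) Fix $\varepsilon>0$. If $m\ge n^\varepsilon$, then $s_3(m,n)=\Theta(mn^2\min\{m,n\})$.*

*(b) Fix an odd integer $k\ge3$. If $m\ge n^{(k-1)/2}$, then $s_k(m,n)=\Theta(mn^k)$.*

**Proof.** The upper bounds follow from Propositions 1 and 2. By Lemma 3, every polyhedron contained in $Q_k(m,n)$ satisfies the majority inequalities, so Theorem 2 applies.

For (a), take a power of two $w\ge2+2/\varepsilon$. Then $m^w\ge m^2n^2$, and the minimum in Theorem 2 is $\min\{mn^3,m^2n^2\}$. For (b), take $w=4$. The assumption $m\ge n^{h-1}$ gives $m^2n^h\ge mn^k$ and $m^4\ge mn^k$. In both cases, the finitely many pairs $(m,n)$ with $m<w$, and the additive 1 in Theorem 2, affect only the constants. □

Several questions remain. We do not know the order of $s_k(n,n)$ for $k\ge4$, or that of $\operatorname{xc}(Q_3(m,n))$ when $m$ lies between $\log n$ and $\log^2n$. Our bounds also say nothing about semidefinite formulations, or about formulations that are adapted to the costs of a given instance.
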